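# The cost of stable weights in fully symmetric kernel quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a kernel quadrature rule are cheap to compute when its nodes form a union of fully symmetric sets, but in high dimensions they tend to be large and of both signs. We ask how many nodes it takes to avoid this, over all choices of generators and weights. For product kernels of Sobolev smoothness $r$ in dimension $d$, a fully symmetric rule with non-negative weights needs $(d!)^{2/(4r+1)}e^{\mathcal O(d)}$ nodes to reduce the initial error by a fixed factor, and this many suffice. If either symmetry or non-negativity is dropped, $e^{\mathcal O(d)}$ nodes are enough. We also determine the whole trade-off between the number of nodes and the condition number of the weights, and prove a counterpart for the Gaussian kernel. The lower bounds turn goodness-of-fit tests into integrands. The matching rules are extrapolated mixtures of random sparse grids.

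## 1. Introduction

Consider approximating the integral $\mu(f)$ of a function $f$ against a probability measure $\mu$ on $\Omega\subset\mathbb R^d$ by a rule
$$Q(f)=\sum_{i=1}^n w_if(\mathbf x_i).$$
Kernel quadrature chooses the weights that minimise the worst-case error in a reproducing kernel Hilbert space (RKHS). Karvonen and Särkkä [9] showed that these weights can be computed for millions of nodes if the node set is invariant under permutations and sign changes of the coordinates; see [10] for extensions. Such *fully symmetric* node sets include the usual sparse grids and have a long history in polynomial quadrature [3, 12].

It is noted in [9] that the weight of the origin turns negative as the dimension grows, and this node is deleted from the highest-dimensional experiment there to improve stability. Since the generators of the node set can be chosen freely, one might hope that a better choice removes the problem. This suggests the question of the present article: *how many nodes does a fully symmetric rule need if its weights are to be stable?*

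Earlier results do not answer it. Positivity and magnitudes of kernel quadrature weights are studied in [8], in dimension one or for a fixed dimension. For fully symmetric and sparse grid rules of a given polynomial degree there are lower bounds on the number of nodes [12, 16], and the known sparse grid rules of degrees five and seven have condition numbers of order $d^2$ and $d^3$ [6]. Victoir [18] and Kuperberg [11] obtain small positive rules of fixed degree by giving up full symmetry. Without symmetry, positive rules attain the best error bounds that can be expressed through the spectrum of the kernel [13]. The known lower bounds for positive rules in tensor product spaces are exponential in $d$ [14, 15]. They cannot be larger, because Monte Carlo needs only exponentially many nodes, as do sparse grids with signed weights [19]. The bounds in [20] concern symmetric integrands, whereas our integrands are arbitrary.

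We show that symmetry and stability together cost much more than either does alone. Fix a relative error $\varepsilon\in(0,1)$ and a product kernel of Sobolev smoothness $r>1/2$, such as a product of Matérn kernels. The following node counts are necessary and sufficient, up to a factor $C^d$.

- With non-negative weights, or with a bounded condition number, the count is $(d!)^{2/(4r+1)}$.
- With condition number at most $\exp(d^\beta)$, $0\le\beta<1$, it is $(d!)^{\theta}$, where
$$\theta=\min\Big\{\frac{2-\beta}{4r+1},\ \frac{1-\beta}{2r}\Big\}.$$
In particular, every accurate rule on a fully symmetric set of at most exponentially many nodes is exponentially ill-conditioned.
- For the Gaussian kernel and measure, the count with non-negative weights is $(\log d)^{d/2}$.

Theorems 5.1 and 5.2 also allow the kernel to vary with $d$, and so cover easy problems in which node sets of polynomial size are of interest. To our knowledge, no superexponential lower bound and no sharp trade-off of this kind was known.

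The exponent $2/(4r+1)$ comes from statistics. Ingster's optimal goodness-of-fit test for an $r$-smooth density uses $d^{2/(4r+1)}$ bins for $d$ observations [7]. A node in a small fully symmetric set has many equal coordinates, so its coordinates fail such a test. Section 3 converts the test into an integrand that the rule cannot handle. Tests with very small error probabilities have two regimes [1], and these produce the two branches of $\theta$. Section 4 constructs rules that match the lower bounds. Section 5 contains the main theorems and Section 6 some examples.

## 2. Kernel quadrature and its stability

This section fixes the notation and the class of kernels.

### 2.1. Worst-case error and condition number

Let $k$ be a positive-definite kernel with RKHS $\mathcal H$ and kernel mean $k_\mu(\mathbf x)=\int k(\mathbf x,\mathbf y)\,d\mu(\mathbf y)$. We identify a signed measure with the element of $\mathcal H$ that represents it, so the worst-case error of $Q$ is $e(Q)=\|\mu-Q\|$. The *relative error* is $e(Q)/\mu(k_\mu)^{1/2}$, which equals one for the rule with no nodes. The kernel quadrature rule $Q_k$ minimises the error for given nodes.

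All our kernel means are positive, and we define the *condition number*
$$\operatorname{cond}(Q)=\frac1{\mu(k_\mu)}\sum_{i=1}^n|w_i|\,k_\mu(\mathbf x_i).$$
For a constant kernel mean this is the classical $\sum_i|w_i|$. In general it measures the cancellation in the sum $Q(k_\mu)$, from which the error of kernel quadrature is computed by $e(Q_k)^2=\mu(k_\mu)-Q_k(k_\mu)$. A rule with non-negative weights and relative error $\varepsilon$ has $\operatorname{cond}(Q)\le1+\varepsilon$.

The fully symmetric set $[\mathbf x]$ is the orbit of $\mathbf x$ under permutations and sign changes. A node set is fully symmetric if it is a union of such sets. A rule is fully symmetric if, in addition, its weights are constant on each of them.

**Definition 2.1.** Let $n(\varepsilon,\kappa)$ be the smallest size of a fully symmetric node set that carries a rule with relative error at most $\varepsilon$ and condition number at most $\kappa$. Define $n_+(\varepsilon)$ likewise, with non-negativity of the weights in place of the bound on the condition number.

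Throughout, $\kappa\ge1$ and $K=1+\log\kappa$.

### 2.2. Product kernels

Let $k$ and $\mu$ be the $d$-fold products of a univariate kernel $k_1$ and measure $\mu_1$. Let $h>0$ be the univariate kernel mean and $I_0=\mu_1(h)$. Put
$$\tilde k_1(x,y)=\frac{I_0\,k_1(x,y)}{h(x)h(y)},\qquad \tilde\mu_1=\frac{h\mu_1}{I_0},\qquad \tilde w_i=\frac{w_ik_\mu(\mathbf x_i)}{\mu(k_\mu)}.\tag{2.1}$$
The map $f\mapsto f/k_\mu$ is $I_0^{-d/2}$ times an isometry between the two RKHSs, and $(\tilde\mu-\tilde Q)(f/k_\mu)=I_0^{-d}(\mu-Q)(f)$. The new kernel mean is identically one. Thus (2.1) preserves the nodes, the signs of the weights, the relative error and the condition number. We may therefore assume that $k_\mu\equiv1$, in which case the relative error is $e(Q)$.

**Assumption 2.2.** Let $r>1/2$ and $0<\gamma\le1$.

1. The domain is $[-1,1]^d$, and $\mu_1$ has a bounded even density $f_\mu$.
2. The univariate kernel is $k_1=1+\gamma\eta$, where $\eta(-x,-y)=\eta(x,y)$.
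3. The RKHS $\mathcal H_0$ of $\eta$ is $\{f\in W_2^r[-1,1]:\mu_1(f)=0\}$, with a norm $\|\cdot\|_0$ equivalent to the Sobolev norm.

The RKHS $\mathcal H_1$ of $k_1$ then has the squared norm $\mu_1(f)^2+\gamma^{-1}\|f-\mu_1(f)\|_0^2$. A Matérn kernel of order $\nu$ has RKHS $W_2^r$ with $r=\nu+1/2$ [21, Chapter 10]. Multiplication by the positive function $h\in W_2^r$ is an automorphism of this space. Hence products of Matérn kernels satisfy the assumption, with $\gamma=1$, after (2.1).

Assumption 2.2 is in force except in Section 5.2. We write
$$t=\gamma d,\qquad \Lambda(M)=\min\{tM^{-2r},\ t^2M^{-4r-1}\}.$$
For $b\ge1$ we have
$$b^{-4r-1}\Lambda(M)\le\Lambda(bM)\le b^{-1}\Lambda(M).\tag{2.2}$$
The positive constants $c$ and $C$ may change from line to line. They depend only on $r$, $\mu_1$, $\eta$ and, unless stated otherwise, $\varepsilon$. The Euclidean norm is $|\cdot|$.

## 3. Lower bounds from hypothesis tests

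In this section $Q$ is a rule with arbitrary weights on a fully symmetric set of $n\ge1$ nodes.

### 3.1. Coordinates of the nodes

**Lemma 3.1.** *If the distinct coordinate values of a node have multiplicities $m_1,m_2,\ldots$, then $\sum_lm_l^2\ge d^2/(e\,n^{1/d})$.*

*Proof.* The permutations of the node are nodes, so
$$n\ge\frac{d!}{\prod_lm_l!}\ge\frac{(d/e)^d}{\prod_lm_l^{m_l}}.$$
The weighted inequality of arithmetic and geometric means gives $\prod_lm_l^{m_l/d}\le\sum_lm_l^2/d$. ∎

We detect this clustering with smooth bins. Fix a non-negative $\psi\in C_c^\infty(-1,1)$ whose integer translates sum to one, and put
$$M=\big\lceil2e(1+\|f_\mu\|_\infty^{1/2})^2\,n^{1/d}\big\rceil.\tag{3.1}$$
For $|j|\le M$ let $\psi_j(x)=\psi(Mx-j)$ and $p_j=\mu_1(\psi_j)$. These $B=2M+1$ functions sum to one on $[-1,1]$, at most two are non-zero at any point, and $p_j\le\|f_\mu\|_\infty/M$. Moreover,
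$$\Big\|\sum_j\theta_j(\psi_j-p_j)\Big\|_0^2\le CM^{2r-1}|\theta|^2,\qquad\theta\in\mathbb R^B.\tag{3.2}$$
Indeed, scaling gives $\|\sum_j\theta_j\psi_j\|_{W_2^m}^2\le C_mM^{2m-1}|\theta|^2$ for integers $m\ge0$, and the interpolation inequality for Sobolev norms gives the same for $r$.

**Lemma 3.2.** *Let $\mathbf x$ be a node. Let $y_1,\ldots,y_d\in\mathbb R^B$ be probability vectors such that $y_{ij}=0$ whenever $\psi_j(x_i)=0$. Then $|\sum_iy_i-dp|^2\ge d^2/M$.*

*Proof.* Group the indices $i$ by the value of $x_i$. The sum of the $y_i$ over a group of size $m_l$ has total mass $m_l$ on at most two entries, so its squared norm is at least $m_l^2/2$. Different groups have non-negative inner products. By Lemma 3.1 and (3.1),
$$\Big|\sum_iy_i\Big|\ge(1+\|f_\mu\|_\infty^{1/2})\,dM^{-1/2}.$$
On the other hand, $|dp|\le\|f_\mu\|_\infty^{1/2}dM^{-1/2}$. ∎

### 3.2. Tests as integrands

A *channel* is a Markov kernel that turns a number $x$ into a random output $Z$. Let $\pi$ be the law of $Z$ when $x\sim\mu_1$, and let $Tg(x)=\mathbb E[g(Z)\mid x]$. Call the channel *admissible* if $T$ maps $L^2(\pi)$ into $\mathcal H_1$ with norm at most one. Since $\mu_1(Tg)=\pi(g)$, this amounts to
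$$\|Tg-\pi(g)\|_0^2\le\gamma\operatorname{Var}_\pi(g).\tag{3.3}$$

**Lemma 3.3.** *Pass the coordinates of $\mathbf x$ independently through an admissible channel, and apply any test to the outputs. If $F(\mathbf x)$ is the probability that the test accepts, then*
$$e(Q)\ge\mu(F)-\operatorname{cond}(Q)\max_iF(\mathbf x_i).$$

*Proof.* If $A$ is the acceptance region, then $F=T^{\otimes d}\mathbf 1_A$. A tensor product of Hilbert space contractions is a contraction, so $\|F\|\le1$. Hence $e(Q)\ge\mu(F)-Q(F)$. ∎

### 3.3. Three lower bounds

**Proposition 3.4.** *If $e(Q)\le\varepsilon<1$ and $\operatorname{cond}(Q)\le\kappa$, then $\Lambda(n^{1/d})\le CK$.*

*Proof.* *The channel.* Let $a^2=c_0\gamma M^{1-2r}$ with a small constant $c_0\le1/4$, so that $a\le1/2$. Given $x$, draw a bin $Y$ with $\mathbb P(Y=j)=\psi_j(x)$. Then output $Z\in\{-1,1\}^B$ with independent entries, the $Y$th having mean $a$ and the others mean zero. Thus
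$$\mathbb P(Z=z\mid x)=2^{-B}\Big(1+a\sum_jz_j\psi_j(x)\Big),$$
and $\pi$ is at least half the uniform distribution.

Let $\hat g_j=2^{-B}\sum_zz_jg(z)$. Then $Tg-\pi(g)=a\sum_j\hat g_j(\psi_j-p_j)$, and Bessel's inequality gives
$$\sum_j\hat g_j^2\le2^{-B}\sum_z(g(z)-\pi(g))^2\le2\operatorname{Var}_\pi(g).$$
By (3.2), condition (3.3) holds if $c_0$ is small enough.

*The test.* Let $Y_i$ and $Z_i$ be the bin and the output for the $i$th coordinate. Put
$$V=d^{-1/2}\sum_{i=1}^d(Z_i-ap),\qquad\Delta=a^2d/M=c_0tM^{-2r}.$$
The test accepts if $|V|^2\le B-a^2+\Delta/2$.

Condition on the bins, and let $N\in\mathbb R^B$ be the vector of bin counts. Then $V=v+\xi$, where $v=ad^{-1/2}(N-dp)$. The entries $\xi_j$ are independent, and each is $d^{-1/2}$ times a sum of $d$ independent centred signs. Hence
$$\mathbb E\xi_j^2\le1,\qquad\mathbb E\xi_j^4\le7,\qquad\mathbb E|\xi|^2=B-a^2.$$
With $E=|\xi|^2-\mathbb E|\xi|^2$, the test accepts exactly when
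$$|v|^2+2\langle v,\xi\rangle+E\le\Delta/2.\tag{3.4}$$

*Random input.* If $\mathbf x\sim\mu$, the bins are independent with law $p$, so $\mathbb E|v|^2\le a^2$. The left side of (3.4) therefore has mean absolute value at most $a^2+2a+\sqrt{7B}\le6\sqrt M$. Markov's inequality gives
$$\mu(F)\ge1-12\sqrt M/\Delta.$$

*Nodes.* If $\mathbf x$ is a node, Lemma 3.2 gives $|v|^2\ge\Delta$ for every possible outcome of the bins. Then (3.4) forces $\langle v,\xi\rangle\le-|v|^2/8$ or $E\le-\Delta/4$. The first event has probability at most $e^{-\Delta/128}$ by Hoeffding's inequality.

For the second, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mathbb Ee^{-\lambda E}\le e^{7B\lambda^2/2}$ for $\lambda\ge0$. Its probability is thus at most $e^{-\Delta^2/(224B)}$.

Since $B\le3M$ and $\min\{\Delta,\Delta^2/M\}\ge c_0^2\Lambda(M)$, Lemma 3.3 yields
$$\varepsilon\ge1-C\Lambda(M)^{-1/2}-2\kappa e^{-c\Lambda(M)}.$$
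Hence $\Lambda(M)\le CK$, and (2.2) and (3.1) complete the proof. ∎

The next bound is the relevant one when $n$ is less than exponential. It is the only lower bound that uses the sign changes.

**Proposition 3.5.** *If $t\ge C$, $e(Q)\le\varepsilon<1$ and $\operatorname{cond}(Q)\le\kappa$, then*
$$\log n\ge c\big(t\log(e/\gamma)+d\,e^{-CK/t}\big).$$

*Proof.* Let the channel output $1$ with probability $ax^2$ and $0$ otherwise, where $a=c_1\gamma$. Put $b=\mu_1(x^2)>0$. Condition (3.3) holds if $a\|x^2-b\|_0^2\le\gamma b(1-ab)$, which is true for a small constant $c_1$.

Accept if at least $L=\lceil abd/2\rceil$ outputs equal $1$. Chebyshev's inequality gives $\mu(F)\ge1-4/(abd)\ge(1+\varepsilon)/2$ when $t\ge C$. By Lemma 3.3, some node $\mathbf x$ has $F(\mathbf x)\ge(1-\varepsilon)/(2\kappa)$. If it has $s$ non-zero coordinates, then
$$F(\mathbf x)\le\binom sLa^L\le\Big(\frac{2es}{bd}\Big)^L.$$
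It follows that $s\ge L\ge ct$ and $s\ge cd\,e^{-CK/t}$.

The set $[\mathbf x]$ has at least $2^s\binom ds\ge(2d/s)^s$ points, so $\log n\ge\frac12s\log(ed/s)$. This expression increases with $s$ on $(0,d]$ and is at least $s/2$. The claim follows from the two bounds on $s$. ∎

For non-negative weights we can also track the dependence on $\varepsilon$. Put
$$M_+=\min\big\{d,\ (t/\varepsilon)^{2/(4r+1)}\big\}.$$

**Proposition 3.6.** *If $Q$ has non-negative weights and $e(Q)\le\varepsilon\le1/2$, then $n^{1/d}\ge cM_+$, with $c$ independent of $\varepsilon$.*

*Proof.* By (3.1) we may assume that $M\le d/4$. Let $\phi=(\psi_j-p_j)_j$ and
$$U(\mathbf x)=\sum_{i\ne i'}\langle\phi(x_i),\phi(x_{i'})\rangle=\Big|\sum_i\phi(x_i)\Big|^2-\sum_i|\phi(x_i)|^2.$$
At a node, Lemma 3.2 and $|\phi|^2\le2$ give $U\ge d^2/M-2d\ge d^2/(2M)$. Thus $F=1-2MU/d^2$ is non-positive at all nodes, while $\mu(F)=1$. Consequently $\varepsilon\|F\|\ge1$.

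Let $\Gamma$ be the Gram matrix of the $\phi_j$ in $\mathcal H_0$. By (3.2), $\operatorname{tr}\Gamma^2\le CM^{4r-1}$. The terms of $U$ that belong to different unordered pairs are orthogonal to each other and to the constants, so
$$\|U\|^2=4\binom d2\gamma^{-2}\operatorname{tr}\Gamma^2.$$
Therefore $\varepsilon^{-2}\le\|F\|^2\le1+CM^{4r+1}/t^2$, which gives $M\ge c(t/\varepsilon)^{2/(4r+1)}$. ∎

## 4. Construction of stable fully symmetric rules

The tensor power of a univariate rule with $M$ nodes and error $M^{-r}$ is accurate once $tM^{-2r}$ is small. This gives only the exponent $1/(2r)$. We improve on it by mixing tensor powers of random rules, and then reduce the number of nodes further by extrapolation.

### 4.1. Random univariate rules

A probability measure $\nu$ on $[-1,1]$ is represented in $\mathcal H_1$ by $1+\gamma u$, where $u=\int\eta(\cdot,y)\,d\nu(y)\in\mathcal H_0$. Write $\bar r=\lceil r\rceil$. The next lemma combines stratified stochastic quadrature in the sense of Haber [4] with the classical description of extreme points of moment sets [22].

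**Lemma 4.1.** *There is a constant $A$ with the following property. For every integer $N\ge1$ there is a random even probability measure $\nu$ with at most $2\bar rN$ atoms such that*
$$\|u\|_0\le AN^{-r},\qquad\mathbb E\exp\langle u,f\rangle_0\le\exp\big(\tfrac12A^2N^{-2r-1}\|f\|_0^2\big)\quad(f\in\mathcal H_0).$$

*Proof.* Let $I_j=[(j-1)/N,j/N]$ for $j=1,\ldots,N$. Consider the non-negative measures on $I_j$ that agree with $\mu_1|_{I_j}$ on polynomials of degree less than $\bar r$. They form a convex set that is compact and metrisable in the weak topology.

An extreme point of this set is supported on at most $\bar r$ points. Otherwise it would charge $\bar r+1$ disjoint sets, and a linear relation among their moment vectors would allow a perturbation in both directions. By Choquet's theorem there is a random extreme point $\sigma_j$ with mean $\mu_1|_{I_j}$. Take the $\sigma_j$ independent, and let $\nu$ be the sum of the $\sigma_j$ and their reflections.

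For $f\in\mathcal H_0$ we have $\langle u,f\rangle_0=(\nu-\mu_1)(f)=\sum_jX_j$, where $X_j$ is the integration error on $I_j\cup(-I_j)$. The $X_j$ are independent and centred.

Let $|f|_{r,I}$ be the Sobolev–Slobodeckij seminorm of order $r$ on an interval $I$. By the Bramble–Hilbert lemma [2] and the Sobolev embedding, some polynomial of degree less than $\bar r$ approximates $f$ uniformly on $I$ within $C|I|^{r-1/2}|f|_{r,I}$. Since $\mu_1(I_j)\le C/N$,
$$|X_j|\le b_j:=CN^{-r-1/2}\big(|f|_{r,I_j}+|f|_{r,-I_j}\big).$$
The squared seminorm is superadditive over intervals with disjoint interiors, so $\sum_jb_j^2\le A^2N^{-2r-1}\|f\|_0^2$. The Cauchy–Schwarz inequality gives the first claim and Hoeffding's lemma the second. ∎

### 4.2. A holomorphic family of rules

Fix an integer $M\ge1$, no longer tied to (3.1). Let $\nu_0,\nu_1,\ldots$ be independent measures from Lemma 4.1 with $N=25^lM$ for $\nu_l$, and let $u_l$ correspond to $\nu_l$. If $M=1$, replace $\nu_0$ by $\delta_0$ and enlarge $A$ so that $\|u_0\|_0\le A$. In all cases
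$$\|u_l\|_0\le A5^{-l}M^{-r}.\tag{4.1}$$
In the complexified spaces, define
$$u(z)=(1-z)\sum_{l\ge0}z^lu_l,\qquad G(z)=\mathbb E\,(1+\gamma u(z))^{\otimes d}.$$
The function $G$ is holomorphic for $|z|<5$, and $G(1)=\mu$. For $0\le z<1$ it is a probability measure:
$$G(z)=\sum_{\alpha\in\mathbb N_0^d}(1-z)^dz^{|\alpha|}\,\mathbb E\nu_\alpha,\qquad\nu_\alpha=\nu_{\alpha_1}\otimes\cdots\otimes\nu_{\alpha_d},\tag{4.2}$$
where $|\alpha|=\sum_i\alpha_i$.

**Lemma 4.2.** *For $|z|\le5/2$ we have $\|G(z)\|^2\le\exp(CtM^{-2r})$. If $M\ge2$, then also $\|G(z)\|^2\le\exp(Ct^2M^{-4r-1})$.*

*Proof.* We use the second-moment computation familiar from lower bounds in testing [7]; see [5] for related bounds on permutation mixtures. Let $u=u(z)$ and let $u'$ be an independent copy. The numbers $\mathbb E\langle u,u'\rangle_0^m=\|\mathbb Eu^{\otimes m}\|^2$ are non-negative, and $\binom dm\gamma^m\le t^m/m!$. Hence
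$$\|G(z)\|^2=\mathbb E(1+\gamma\langle u,u'\rangle_0)^d\le\mathbb E\exp(t\langle u,u'\rangle_0)\le\mathbb E\exp(t\operatorname{Re}\langle u,u'\rangle_0).$$
By (4.1), $\|u\|_0\le7AM^{-r}$, which proves the first bound.

For the second, condition on $u'$. Then $\operatorname{Re}\langle u,u'\rangle_0=\sum_l\langle u_l,f_l\rangle_0$ for real $f_l$ with $\|f_l\|_0\le C(5/2)^lM^{-r}$. Independence and Lemma 4.1 bound the conditional expectation by
$$\exp\Big(Ct^2M^{-2r}\sum_l(25^lM)^{-2r-1}(5/2)^{2l}\Big)\le\exp(Ct^2M^{-4r-1}).\qquad∎$$

For small $z$ the measure (4.2) is concentrated on a sparse grid. The next lemma recovers $G(1)$ from such values.

**Lemma 4.3.** *Let $L\ge1$, $0<\tau\le1/6$ and $z_j=\tau^2j/L$ for $j=0,\ldots,L$. There are real $a_j$ with $\sum_j|a_j|\le\tau^{-3L}$ and*
$$\Big\|G(1)-\sum_ja_jG(z_j)\Big\|\le2^{-L}\max_{|z|=5/2}\|G(z)\|.$$

*Proof.* Take the Lagrange coefficients $a_j=\prod_{i\ne j}(1-z_i)/(z_j-z_i)$. Then
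$$\sum_j|a_j|\le\sum_j\frac{(L/\tau^2)^L}{j!(L-j)!}=\frac{(2L/\tau^2)^L}{L!}\le(2e/\tau^2)^L\le\tau^{-3L}.$$
With $\omega(z)=\prod_j(z-z_j)$, Hermite's formula expresses the error as
$$\frac1{2\pi i}\oint_{|z|=5/2}\frac{\omega(1)\,G(z)}{\omega(z)(z-1)}\,dz.$$
Here $|\omega(1)|\le1$, $|\omega(z)|\ge2^{L+1}$ and $|z-1|\ge3/2$, which gives the bound. ∎

**Remark 4.4.** Before taking expectations, the Taylor polynomial of $G$ at zero, evaluated at $z=1$, is Smolyak's rule [17]. We have replaced Taylor extrapolation by Lagrange extrapolation. The parameter $\tau$ then trades nodes against stability.

### 4.3. The rules

Let $n_0=1$ if $M=1$, and $n_0=2\bar rM$ otherwise.

**Proposition 4.5.** *Let $0<\varepsilon<1$, $t\ge1$ and $\gamma/6\le\tau\le1/6$. There is a fully symmetric rule with $e(Q)\le\varepsilon$ and*
$$\log\operatorname{cond}(Q)\le C_1(\Lambda(M)+1)\log(1/\tau),\qquad\log n\le d\log n_0+C\tau d\log(1/\tau),$$
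*where $C_1\ge1$ is a constant.*

*Proof.* Since $\Lambda(1)=t$, Lemma 4.2 gives $\|G(z)\|\le e^{C\Lambda(M)}$ on $|z|\le5/2$ for every $M$. Choose $L=\lceil C(\Lambda(M)+1)\rceil$ so that the error in Lemma 4.3 is at most $\varepsilon/3$. Put
$$W=\tau^{-3L},\qquad D=e^{A^2t/2},\qquad s=3L+\big\lceil A^2t/2+2\tau d+\log(3/\varepsilon)\big\rceil,$$
and define the random rule
$$R=\sum_{j=0}^La_j\sum_{|\alpha|\le s}(1-z_j)^dz_j^{|\alpha|}\,\nu_\alpha.\tag{4.3}$$
It is fully symmetric, and its absolute weights sum to at most $W$. By (4.1), $\|\nu_\alpha\|\le D$, so $\|R\|\le WD$.

The coefficients in (4.2) form the law of $d$ independent geometric variables. For $z\le\tau^2$, Markov's inequality applied to $\tau^{-|\alpha|}$ gives
$$\sum_{|\alpha|>s}(1-z)^dz^{|\alpha|}\le\tau^s\Big(\frac{1-z}{1-z/\tau}\Big)^d\le\tau^se^{2\tau d}.\tag{4.4}$$
Truncation therefore costs at most $WD\tau^se^{2\tau d}\le\varepsilon/3$, and $\|\mathbb ER-\mu\|\le2\varepsilon/3$.

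The average of $S=\lceil(3WD/\varepsilon)^2\rceil$ independent copies of $R$ is within $\varepsilon/3$ of $\mathbb ER$ in root mean square. Some realisation $Q$ of this average has $e(Q)\le\varepsilon$, and $\operatorname{cond}(Q)\le W$.

The measure $\nu_l$ has at most $n_0(50\bar r)^l$ atoms. Hence
$$n\le S\binom{d+s}s(50\bar r)^sn_0^d.$$
We have $L\le Ct$ and $1\le t\le6\tau d$. Thus $s\le C\tau d$ and $\log S\le C\tau d\log(1/\tau)$. The inequality $\binom{d+s}s\le\tau^{-s}(1+\tau)^{d+s}$ completes the proof. ∎

**Proposition 4.6.** *Let $2^{-d}\le\varepsilon<1$. There is a fully symmetric rule with positive weights that sum to one, $e(Q)\le\varepsilon$, and $n^{1/d}\le C\max\{1,M_+\}$. The constant does not depend on $\varepsilon$.*

*Proof.* Take $M=1+\lceil C(t/\varepsilon)^{2/(4r+1)}\rceil$. Since $G(0)=\mathbb E\nu_0^{\otimes d}$ is a probability measure, Lemma 4.2 gives
$$\|G(0)-\mu\|^2=\|G(0)\|^2-1\le\varepsilon^2/4$$
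if $C$ is large. Average $\lceil4e^{A^2t}/\varepsilon^2\rceil\le C^d$ independent copies of $\nu_0^{\otimes d}$ as above. This gives a rule with error at most $\varepsilon$ and at most $(CM)^d$ nodes.

Alternatively, Monte Carlo with $S$ points has mean squared error at most $C^d/S$. So some equal-weight rule with $C^d$ nodes has error at most $\varepsilon$. Permutations and sign changes act isometrically on $\mathcal H$ and fix $\mu$, so averaging over them does not increase the error. The resulting rule has at most $2^dd!\,C^d\le(Cd)^d$ nodes. Use the smaller of the two rules. ∎

## 5. The number of nodes of a stable rule

We now combine the lower and upper bounds.

### 5.1. Kernels of finite smoothness

**Theorem 5.1.** *Suppose that Assumption 2.2 holds and fix $\varepsilon\in(0,1)$. There are constants $c,C>0$ such that the following hold whenever $t=\gamma d\ge C$, $\kappa\ge1$ and $K=1+\log\kappa$.*

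*(i) If $K\le t$, then*
$$(cM_*)^d\le n(\varepsilon,\kappa)\le(CM_*)^d,\qquad M_*=\min\Big\{\Big(\frac{t^2}K\Big)^{\frac1{4r+1}},\ \Big(\frac tK\Big)^{\frac1{2r}}\Big\}.$$

*(ii) If $K\ge t$, then*
$$c\Big(t\log\frac e\gamma+d\,e^{-CK/t}\Big)\le\log n(\varepsilon,\kappa)\le C\Big(t\log\frac e\gamma+d\,e^{-cK/t}\Big).$$

*Proof.* (i) We have $\Lambda(M_*)=K$ and $M_*\ge1$. The lower bound follows from Proposition 3.4 and (2.2).

For the upper bound, first let $K\ge4C_1+2$. Apply Proposition 4.5 with $\tau=1/6$ and $M=\lceil4C_1M_*\rceil$. Then $\Lambda(M)\le K/(4C_1)$, so
$$\log\operatorname{cond}(Q)\le K/2+2C_1\le\log\kappa,$$
and $n\le(CM_*)^d$. If $K<4C_1+2$, then $M_*\ge ct^{2/(4r+1)}$. In this case the rule of Proposition 4.6, whose condition number is one, suffices.

(ii) The lower bound is Proposition 3.5. For the upper bound put
$$\tau=\max\{\gamma/6,\ e^{-(K-1)/(2C_1t)}\}.$$
If $\tau\le1/6$, Proposition 4.5 with $M=1$ gives $\operatorname{cond}(Q)\le\kappa$ and $\log n\le C\tau d\log(1/\tau)$. When $\tau=\gamma/6$, this is at most $Ct\log(e/\gamma)$. Otherwise it is at most $Cd\sqrt\tau\le Cd\,e^{-cK/t}$.

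If $\tau>1/6$, then $K\le Ct$. Part (i), applied with $t$ in place of $K$, gives $\log n(\varepsilon,\kappa)\le Cd$, which is the required bound. ∎

**Theorem 5.2.** *Suppose that Assumption 2.2 holds. For all $d\ge1$ and $2^{-d}\le\varepsilon\le1/2$,*
$$(cM_+)^d\le n_+(\varepsilon)\le(C\max\{1,M_+\})^d,\qquad M_+=\min\Big\{d,\ \Big(\frac{\gamma d}\varepsilon\Big)^{\frac2{4r+1}}\Big\},$$
*with constants that depend only on $r$, $\mu_1$ and $\eta$.*

*Proof.* Combine Propositions 3.6 and 4.6. ∎

**Remark 5.3.** The lower bounds hold for all weights, and in particular for those of $Q_k$. The rules that attain the upper bounds are fully symmetric. So allowing unequal weights within a fully symmetric set gains nothing at this level of precision.

### 5.2. The Gaussian kernel

**Theorem 5.4.** *Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$ and let $k(\mathbf x,\mathbf y)=\exp(-|\mathbf x-\mathbf y|^2/(2\ell^2))$. Fix $\ell>0$ and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\ell$ and $\varepsilon$, such that for $1\le K\le d$*
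$$\Big(c\log\frac{ed}K\Big)^{d/2}\le n(\varepsilon,\kappa)\le\Big(C\log\frac{ed}K\Big)^{d/2}.$$
*The same bounds with $K=1$ hold for $n_+(\varepsilon)$.*

*Proof.* The measure $k_1(x,y)\,d\mu_1(x)\,d\mu_1(y)$ is a multiple of a bivariate normal law with correlation $\rho=1/(1+\ell^2)$. The kernel in (2.1) is the density of this law with respect to the product of its marginals. After (2.1) and a dilation, $\mu_1$ is thus standard normal and $k_1$ is Mehler's kernel
$$k_1(x,y)=\sum_{m\ge0}\frac{\rho^m}{m!}\mathrm H_m(x)\mathrm H_m(y),\qquad k_1(x,x)\le Ce^{x^2/2}.$$
We set $\gamma=1$ and $\eta=k_1-1$.

*Lower bound.* Consider the channel $Z=x+\ell\xi$ with $\xi$ standard normal. Under $\pi$ the variable $\sqrt\rho Z$ is standard normal, and $T$ maps $\mathrm H_m(\sqrt\rho\,\cdot)$ to $\rho^{m/2}\mathrm H_m$. So $T$ is an isometry and Lemma 3.3 applies.

Put $M=\lceil9e\,n^{1/d}\rceil$ and $\hat x_j=d^{-1}\sum_le^{\mathrm ijx_l}$. The Fejér kernel $\Phi(y)=\sum_{|j|<M}(1-|j|/M)e^{\mathrm ijy}$ is non-negative, and $\Phi(0)=M$. At a node, Lemma 3.1 therefore gives
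$$\sum_{|j|<M}|\hat x_j|^2\ge d^{-2}\sum_{l,l'}\Phi(x_l-x_{l'})\ge9.$$
Since $\sum_je^{-j^2}<4$, some $|j|<M$ has $|\hat x_j-e^{-j^2/2}|\ge2\delta$, where $\delta=(8M)^{-1/2}$.

Let $V_j=e^{\ell^2j^2/2}d^{-1}\sum_le^{\mathrm ijZ_l}$. Its mean is $\hat x_j$ for fixed $\mathbf x$, and $e^{-j^2/2}$ for $\mathbf x\sim\mu$. In both cases, Hoeffding's inequality for the real and imaginary parts bounds the probability of a deviation of at least $\delta$ by $4e^{-\lambda}$, where
$$\lambda=d\,e^{-\ell^2M^2}/(32M).$$
Accept if $|V_j-e^{-j^2/2}|\le\delta$ for all $|j|<M$. Lemma 3.3 gives $\varepsilon\ge1-4(2M+\kappa)e^{-\lambda}$, whence $\lambda\le CKM$ and $ed/K\le e^{CM^2}$. This is the lower bound. For non-negative weights it applies with $\kappa=2$.

*Upper bound.* Now let $M\ge1$ be an integer to be chosen and $h_l=1/(25^lM)$. Let $\nu_l$ be the probability measure on $h_l\mathbb Z$ with masses proportional to the normal density $\varphi$. Poisson summation gives, first for kernel translates and then by continuity for all $f\in\mathcal H_1$,
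$$h\sum_j\varphi(hj)f(hj)=\sum_{m\in\mathbb Z}\mu_1\big(e^{2\pi\mathrm imx/h}f\big).$$
The functional $f\mapsto\mu_1(e^{\mathrm i\omega x}f)$ has squared norm $e^{-(1-\rho)\omega^2}$. The measure on the left has mass at least one. Consequently
$$\|u_l\|_0\le Ce^{-c/h_l^2}\le C5^{-l}e^{-cM^2}.$$
With this in place of (4.1), the first part of Lemma 4.2 becomes $\|G(z)\|^2\le\exp(Cd\,e^{-cM^2})$.

Use Lemma 4.3 with $\tau=1/6$ and $L=\lceil C(d\,e^{-cM^2}+1)\rceil$, so that its error is at most $\varepsilon/3$ and $W=6^{3L}\le C^d$. Form the now deterministic measure (4.3) with $s=\lceil C_2d\rceil$, and restrict it to the ball $|\mathbf x|^2\le s$. By (4.4), the truncation in $\alpha$ costs at most $C^d6^{-s}$. The restriction to the ball costs at most
$$W\sup_\alpha\int_{|\mathbf x|^2>s}C^de^{|\mathbf x|^2/4}\,d\nu_\alpha\le C^de^{-s/8},$$
because $\int e^{3x^2/8}\,d\nu_l\le C$. Both costs are at most $\varepsilon/3$ if $C_2$ is large.

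For each of the at most $2^{d+s}$ multi-indices, the number of lattice points in the ball is at most
$$e^s\prod_i\sum_je^{-h_{\alpha_i}^2j^2}\le(25e)^s(3M)^d.$$
The rule is thus fully symmetric, has at most $(CM)^d$ nodes, and satisfies $\log\operatorname{cond}(Q)\le C(d\,e^{-cM^2}+1)$. If $K$ exceeds a suitable constant, the choice $M=\lceil C\sqrt{\log(ed/K)}\rceil$ makes this at most $\log\kappa$.

For smaller $K$, and for $n_+$, take $M=\lceil C\sqrt{\log(ed)}\rceil$ and restrict $G(0)=\nu_0^{\otimes d}$ to the same ball. The weights are positive with sum at most one, and $\|G(0)-\mu\|^2=\|G(0)\|^2-1\le\varepsilon^2/4$. The restriction costs at most $\varepsilon/3$ as before. ∎

## 6. Examples

We spell out three consequences of the theorems, with $\varepsilon\le1/2$ fixed and $d$ large.

### 6.1. Example 1: A fixed kernel

For the uniform measure, the kernel $\eta(x,y)=\frac16+\frac14(x^2+y^2)-\frac12|x-y|$ satisfies Assumption 2.2 with $r=1$. For this kernel with $\gamma=1$, and for the product of exponential kernels, the smallest numbers of nodes are as follows, up to factors $C^d$.

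| Node set | Weights | Number of nodes |
|---|---|---|
| arbitrary | non-negative | at most exponential |
| fully symmetric | arbitrary | exponential |
| fully symmetric | $\operatorname{cond}\le\exp(d^\beta)$, $\frac13\le\beta<1$ | $(d!)^{(1-\beta)/2}$ |
| fully symmetric | $\operatorname{cond}\le\exp(d^\beta)$, $0\le\beta\le\frac13$ | $(d!)^{(2-\beta)/5}$ |
| fully symmetric | non-negative | $(d!)^{2/5}$ |

### 6.2. Example 2: Clenshaw–Curtis sparse grids

The Clenshaw–Curtis sparse grid of level $q$ used in [9] has at most $\binom{d+q}q3^q\le2^d6^q$ nodes. Take a product of Matérn kernels and suppose that kernel quadrature on this grid reaches relative error $\varepsilon$. If $q=\mathcal O(d)$, Proposition 3.4 gives $\operatorname{cond}(Q_k)\ge e^{cd}$, with $c$ depending on the implied constant. By Theorem 5.2, non-negative weights can reach this error only if $q\ge c\,d\log d$.

### 6.3. Example 3: An easy problem

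Let $\gamma=t/d$ with a fixed $t\ge C$. Monte Carlo then needs at most $e^{Ct}\varepsilon^{-2}$ nodes, whatever the dimension. By Theorem 5.1(ii), fully symmetric rules with polynomially many nodes exist, but all of them have condition number at least $d^{ct}$. A bounded condition number requires exponentially many nodes.

## 7. Conclusions and discussion

The instability of fully symmetric quadrature in high dimensions cannot be removed by a better choice of generators. It can only be exchanged for more nodes, and Theorems 5.1, 5.2 and 5.4 give the rate of exchange. The cause is the permutation group: keeping its orbits small forces repeated coordinates, and the RKHS contains functions that detect them.

The results describe growth in $d$. We have not optimised the constants, and the rules of Section 4 are meant to establish sharpness rather than to be used as they stand. Kernel quadrature on their nodes is at least as accurate, but we do not claim that its weights are equally well conditioned. The following questions remain open.

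- What is the sharp dependence on $\varepsilon$ in Theorem 5.1?
- What is the trade-off for isotropic Matérn kernels, which are not products?
- Can a smaller group, such as those behind the code-based rules of [11], retain fast weight computation while admitting small stable rules?
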